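# AN EXCEPTIONAL RELAXATION PARAMETER FOR THE STRONG CONVERGENCE OF A SPLITTING ALGORITHM WITH INERTIAL AND CORRECTION TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting algorithm of Kesornprom, Suantai and Cholamjiak takes two self-adaptive steps, both relaxed by a factor $\rho\in(0,2)$, before each projection. We ask how the second step affects norm convergence on consistent split feasibility problems in Hilbert spaces. With one step, the iterates converge strongly whenever the two sets are affine or, more generally, symmetric about a solution and its image. With two steps and constant $\rho$, they converge strongly on all affine problems if and only if $\rho\neq1$, and on all symmetric problems if and only if $\rho<1$. The positive results hold for every correction parameter in $[0,1)$ and all nonpositive inertial parameters $\alpha_n$ bounded away from $-1$. The two "only if" statements also require $\liminf\alpha_n>-1/2$ or $\sup\alpha_n<-1/2$, which includes zero inertia. Capping the second stepsize restores strong convergence on all symmetric problems.

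**Keywords.** Correction term; Counterexample; Self-adaptive stepsize; Split feasibility problem; Strong convergence.

**2020 MSC.** 47J25, 47N10, 65K10.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $C\subset H_1$, $Q\subset H_2$ closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\},$$
which we always assume to be nonempty. It is the split variational inclusion problem for two normal cones. We call the SFP *affine* if $C$ and $Q$ are affine subspaces. We call it *symmetric* if $2x^*-C=C$ and $2Ax^*-Q=Q$ for some $x^*\in\Omega$. Every affine problem is symmetric. Put
$$r(x)=\|(I-P_Q)Ax\|,\qquad Fx=A^*(I-P_Q)Ax.$$

In 2002, Byrne [6] introduced the CQ algorithm $x_{n+1}=P_C(x_n-\gamma Fx_n)$ with $0<\gamma<2/\|A\|^2$. In general it converges only weakly, as Hundal's example [9] of alternating projections onto a hyperplane and a cone shows. A recent counterexample for the Douglas–Rachford method [5] also uses a cone. On a symmetric problem, however, the CQ mapping is averaged and, after a translation, odd. It therefore converges strongly by a theorem of Baillon, Bruck and Reich [1].

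In 2012, López et al. [15] replaced $\gamma$ by the self-adaptive stepsize $\rho_n r(x_n)^2/\|Fx_n\|^2$ with $\rho_n\in(0,2)$. The resulting mapping need not be nonexpansive, so [1] no longer applies. Cegielski, Reich and Zalas [7] proved strong convergence for such extrapolated steps when $A$ has closed range and the sets satisfy bounded regularity conditions. These hypotheses exclude ill-posed linear equations.

In 2025, Kesornprom, Suantai and Cholamjiak [12] combined this stepsize with the inertial and correction terms of Izuchukwu, Shehu and Yao [10]. For the SFP their method is
$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),\\
y_n&=w_n-\gamma_nFw_n,\\
x_{n+1}&=P_C(y_n-\lambda_nFy_n),
\end{aligned}\tag{1.1}$$
where $\gamma_n$ and $\lambda_n$ are the self-adaptive stepsizes at $w_n$ and $y_n$. Their convergence theorem concerns the weak topology.

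A distinctive feature of (1.1) is that the same adaptive step is applied twice in a row. Each application moves the point closer to every solution, so the repetition looks harmless. We ask whether it is harmless for strong convergence. To our knowledge this has not been considered. Our contributions are as follows, for $\delta\in[0,1)$ and nonpositive $\alpha_n$ bounded away from $-1$.

- We prove strong convergence on symmetric problems if $\limsup\rho_n<1$, and on affine problems if $\liminf|\rho_n-1|>0$. If the second step is capped or omitted, it holds on symmetric problems without either restriction (Theorem 3.3). Throughout, $\rho_n$ stays away from $0$ and $2$. No closed range or regularity assumption is needed.
- For $\rho_n\equiv1$, we construct a closed subspace $C$ and an operator $A$ such that (1.1) with $Q=\{0\}$ does not converge in norm (Theorem 4.2). Here we assume $\liminf\alpha_n>-1/2$ or $\sup\alpha_n<-1/2$.
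- Under the same assumption, the constant relaxation parameters that guarantee strong convergence are exactly $(0,1)\cup(1,2)$ for affine problems and $(0,1)$ for symmetric problems (Theorems 5.1 and 5.2).

Thus, for linear equations, the only bad value is the standard choice $\rho=1$.

The positive result combines Bruck's use of the reflected point $-x$ [4] with Jones's choice of an index of smallest residual [11]; see also [2]. The counterexample moves the iterates along an orthonormal sequence by slow rotations. This idea comes from the divergent products of projections of Paszkiewicz, Kopecká and Müller [13, 14, 18]. In those works the order of the operators is chosen freely. Here it is periodic and the stepsizes are dictated by the iterates, so the whole schedule has to be encoded in $A$ and $C$.

## 2. PRELIMINARIES AND LEMMAS

Throughout, $-\bar\alpha\le\alpha_n\le0$ for some $\bar\alpha<1$. For a sequence $\{u_n\}_{n\ge-1}$ of numbers or vectors, write
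$$\tilde u_n=(1+\alpha_n)u_n-\alpha_nu_{n-1}.$$
This is a convex combination of $u_n$ and $u_{n-1}$.

**Lemma 2.1.** *If $a_n,\varepsilon_n\ge0$ and $a_{n+1}\le\tilde a_n-\varepsilon_n$, then $\sum\varepsilon_n<\infty$ and $\{a_n\}$ converges.*

*Proof.* Enlarge $\varepsilon_n$ so that equality holds, and put $m_n=\max\{a_n,a_{n-1}\}$. Then $a_{n+1}\le m_n-\varepsilon_n$, and hence $m_{n+2}\le m_n-(1-\bar\alpha)\varepsilon_n$. So $\sum\varepsilon_n<\infty$. Since $|a_{n+1}-a_n|\le\bar\alpha|a_n-a_{n-1}|+\varepsilon_n$, the increments of $a_n$ are summable. □

**Lemma 2.2.** *Let $a_n,\beta\ge0$ and $0<\mu\le\mu_n\le1$. If $a_{n+1}\le(1-\mu_n)\max\{a_n,a_{n-1}\}+\mu_n\beta$ for $m\le n<N$, then*
$$a_N\le\beta+e^{-\mu(N-m)/2}\max\{a_m,a_{m-1}\}.$$

*Proof.* The numbers $b_n=(a_n-\beta)_+$ satisfy $b_{n+1}\le(1-\mu)\max\{b_n,b_{n-1}\}$. □

The next lemma is a discrete form of the energy estimate behind the Brézis–Ekeland principle [3].

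**Lemma 2.3.** *Let $M$ be self-adjoint with $0\le M\le I$. If $\langle g,u\rangle^2\le\varepsilon\langle Mu,u\rangle$ for all $u$, then*
$$\|u-Mu+g\|^2\le\|u\|^2-\langle Mu,u\rangle+\varepsilon\quad\text{for all }u.$$

*Proof.* By the Riesz theorem, $g=M^{1/2}g'$ with $\|g'\|^2\le\varepsilon$. Put $v=M^{1/2}u-g'$. Then
$$\|u-M^{1/2}v\|^2\le\|u\|^2-2\langle M^{1/2}u,v\rangle+\|v\|^2=\|u\|^2-\|M^{1/2}u\|^2+\|g'\|^2.\qquad\square$$

**Lemma 2.4** (Opial [17])**.** *If $\lim\|x_n-v\|$ exists for every $v$ in a nonempty set $\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. MAIN RESULTS: STRONG CONVERGENCE

We assume that

(I) $\rho_n\in(0,2)$ and $0<\liminf\rho_n\le\limsup\rho_n<2$;

(II) $\delta\in[0,1)$ and $-1<-\bar\alpha\le\alpha_n\le0$.

**Algorithm 3.1.** *Fix $\Lambda\in[0,\infty]$ and $w_{-2},w_{-1},x_{-1},x_0\in H_1$. Iterate (1.1) with*
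$$\gamma_n=\frac{\rho_nr(w_n)^2}{\|Fw_n\|^2},\qquad\lambda_n=\min\Big\{\Lambda,\frac{\rho_nr(y_n)^2}{\|Fy_n\|^2}\Big\},$$
*where $0/0=0$.*

The case $\Lambda=\infty$ is [12, Algorithm 5.1], and $\Lambda=0$ omits the second step. Since $P_QAv\in Q$, the projection inequality gives
$$\langle Fu,u-v\rangle\ge r(u)^2-r(u)r(v)\qquad(u,v\in H_1).\tag{3.1}$$
Taking $v\in\Omega$ shows that $Fu=0$ only if $r(u)=0$, so the algorithm is well defined. As in [12], put $z_n=(1-\delta)x_n+\delta w_{n-1}$ for $n\geq-1$. Then
$$w_n=\tilde z_n,\qquad z_{n+1}=\delta w_n+(1-\delta)x_{n+1}.\tag{3.2}$$
We also write $y_n'=y_n-\lambda_nFy_n$ and $E_n=\gamma_nr(w_n)^2+\lambda_nr(y_n)^2$. The following lemma is essentially the weak convergence result of [12], without monotonicity of $\alpha_n$.

**Lemma 3.2.** *Under (I) and (II), $\sum E_n<\infty$, $\sum r(w_n)^2<\infty$, $x_n-z_n\to0$ and $w_n-z_n\to0$. Moreover, $\lim\|z_n-v\|$ exists for every $v\in\Omega$, and $\{x_n\}$ converges weakly to some $\bar x\in\Omega$.*

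*Proof.* Applying (3.1) to both steps gives, for every $v\in H_1$,
$$\|y_n'-v\|^2\le\|w_n-v\|^2-(2-\rho_n)E_n+2\big(\gamma_nr(w_n)+\lambda_nr(y_n)\big)r(v).\tag{3.3}$$
Let $v\in\Omega$ and $a_n=\|z_n-v\|^2$. By (3.2), (3.3) and convexity,
$$a_{n+1}\le\tilde a_n-(1-\delta)\big[(2-\rho_n)E_n+\|x_{n+1}-y_n'\|^2\big].$$
Lemma 2.1 shows that $a_n$ converges, $\sum E_n<\infty$ and $x_{n+1}-y_n'\to0$. Since $\|w_n-y_n\|^2+\|y_n-y_n'\|^2\le2E_n$, we get $x_{n+1}-w_n\to0$. The identity
$$z_{n+1}-z_n=\alpha_n(z_n-z_{n-1})+(1-\delta)(x_{n+1}-w_n)$$
then gives $z_{n+1}-z_n\to0$. Hence $w_n-z_n\to0$ and $x_n-z_n\to0$. Finally, $\rho_nr(w_n)^2\le\|A\|^2E_n$, so $\sum r(w_n)^2<\infty$. As $r$ is weakly lower semicontinuous and $x_n\in C$ for $n\ge1$, Lemma 2.4 applies. □

**Theorem 3.3.** *Assume (I) and (II), and let the SFP be symmetric. Algorithm 3.1 converges strongly to a point of $\Omega$ in each of the following cases:*

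(a) $\limsup\rho_n<1$;

(b) *$Q$ is affine and* $\liminf|\rho_n-1|>0$;

(c) $\Lambda<\infty$.

*Proof.* After a translation, $x^*=0$. We first show that
$$\varepsilon_n=2\gamma_nr(w_n)^2+2\lambda_nr(y_n)r(w_n)$$
is summable. Inequality (3.1) with $u=w_n$ and $v=y_n$ gives $r(y_n)\ge(1-\rho_n)r(w_n)$. If $Q$ is a subspace, then
$$\langle(I-P_Q)Ay_n,(I-P_Q)Aw_n\rangle=(1-\rho_n)r(w_n)^2,$$
so $r(y_n)\ge|1-\rho_n|r(w_n)$. Thus $\varepsilon_n=O(E_n)$ in cases (a) and (b). In case (c), $\varepsilon_n\le2E_n+\Lambda r(w_n)^2$. Summability follows from Lemma 3.2.

Since $r(w_n)\to0$, there are an index $N$ and an infinite set $\mathcal M$ such that
$$r(w_m)\le r(w_k)\qquad(m\in\mathcal M,\ N\le k\le m).$$
Indeed, take the zeros of $r(w_m)$ if there are infinitely many, and otherwise the successive minima after the last zero.

Put $d_m=\operatorname{dist}(w_m,C)$. By convexity,
$$\operatorname{dist}(z_{n+1},C)\le\delta\max\{\operatorname{dist}(z_n,C),\operatorname{dist}(z_{n-1},C)\},$$
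so $md_m\to0$.

Fix $m\in\mathcal M$ and let $v=-w_m$. By symmetry, $r(v)=r(w_m)$ and $\operatorname{dist}(v,C)=d_m$. Hence $\|x_{k+1}-v\|\le\|y_k'-v\|+d_m$. All the sequences are bounded, so (3.2) and (3.3) give a constant $K$, independent of $k$ and $m$, with
$$\|z_{k+1}-v\|^2\le\max\{\|z_k-v\|^2,\|z_{k-1}-v\|^2\}+\varepsilon_k+Kd_m\qquad(N\le k\le m).$$
Consequently, for $N\le n\le m$,
$$\|z_m+w_m\|^2\le\max_{j\in\{n-1,n\}}\|z_j+w_m\|^2+\sum_{k\ge n}\varepsilon_k+Kmd_m.$$
Let $\ell=\lim\|z_n\|$. Letting $m\to\infty$ in $\mathcal M$ and then $n\to\infty$, we obtain $4\ell^2\le2\ell^2+2\|\bar x\|^2$. Thus $\lim\|x_n\|\le\|\bar x\|$. Together with $x_n\rightharpoonup\bar x$, this gives $x_n\to\bar x$. □

## 4. A LINEAR COUNTEREXAMPLE

In this section we show that the value $\rho=1$ cannot be added to Theorem 3.3(b). We use the condition

(III) $\liminf\alpha_n>-\frac12$ or $\sup\alpha_n<-\frac12$.

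The inertial sequences admitted in [12] are nondecreasing, so they satisfy (III) unless their limit is $-1/2$.

We first construct a divergent iteration driven by two positive operators with prescribed weights. We then embed it in a run of Algorithm 3.1. For a positive operator $G$ and a number $c$, the operator $\min\{G,c\}$ is defined by the functional calculus.

**Lemma 4.1.** *Assume (II) and let $Z\ge1$. There is $S\ge12$ such that, for arbitrarily large integers $n_0$, one can find a separable Hilbert space $\mathcal H$, positive self-adjoint operators $B,D$, increasing orthogonal projections $O_n$ commuting with $D$, numbers $\bar\kappa_n>0$, and a unit vector $u_0$ with the following property.*

*Choose any $\kappa_n\in[\bar\kappa_n,Z\bar\kappa_n]$ and $\omega_n\in[\frac12,1]$, and put*
$$G_n=D+\kappa_n(D-2D^2),\qquad M_n=(1-\delta)\omega_n\big(B+\min\{G_n,\tfrac12\}\big),$$
$$u_{-1}=u_0,\qquad u_{n+1}=(I-M_n)\tilde u_n,\qquad t_n=n+n_0.$$
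*Then, for all $n\geq0$:*

(a) *$D$ is injective, $\|B\|,\|D\|\le n_0^{-1/4}$, $t_n^{S-1}\le\kappa_n\le t_n^{S+1}$, and $\kappa_n\|D(I-O_n)\|\le t_n^{-1/4}$;*

(b) *$\|u_n\|\le1$, and $\{u_n\}$ does not converge in norm;*

(c) $\|O_n\tilde u_n\|\le t_n^{-4S}$;

(d) $t_n^{-3}\le\kappa_n\langle D\tilde u_n,\tilde u_n\rangle\le\frac18\langle B\tilde u_n,\tilde u_n\rangle$.

*Proof.* The constants implied by $\lesssim$ depend only on $\bar\alpha,\delta,Z$. We take $S$ large in terms of them, as specified in Step 5, and then take a large odd integer $k_0$. The indices $j,k,l$ are at least $k_0$. A term $o(1)$ tends to zero as the relevant index tends to infinity with $S$ fixed. All such terms are therefore small when $k_0$ is large.

**Step 1. The operators.** Let $X$ have orthonormal basis $\{e_l\}_{l\ge k_0}$, and let $P_l$ project onto $\operatorname{span}\{e_l,e_{l+1}\}$. Put
$$\begin{array}{llll}
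q_l=l^4,& c_l=q_l,& I_l=[q_l,q_l+l^2]&(l\text{ even}),\\
q_l=(l+2)^4,& c_l=q_l+20l^3,& I_l=[q_l,q_l+l^{7/2}]&(l\text{ odd}).
\end{array}$$
Then $[c_l,c_l+l^2]\subset I_l$. Let the unit vector $v_l(s)\in P_lX$ equal $e_l$ for $s\le c_l$, equal $e_{l+1}$ for $s\ge c_l+l^2$, and rotate with angular speed $\pi/(2l^2)$ in between. Let $v_l^\perp(s)$ be a unit vector of $P_lX$ orthogonal to it. Define
$$K_l(s)x=e^{s/2-q_l}\big(\langle x,v_l^\perp(s)\rangle v_l^\perp(s)+l^{-2}\langle x,v_l(s)\rangle v_l(s)\big).$$
For $s\in I_l$, both nonzero eigenvalues of $K_l(s)$ are $e^{-(1/2+o(1))l^4}$. The function $s\mapsto e^{q_l-s/2}\|K_l(s)x\|$ is at least $l^{-2}\|P_lx\|$ and has Lipschitz constant at most $2l^{-2}\|P_lx\|$. Hence
$$\|K_l(s)x\|^2\le4(1+|s-s'|)^2e^{s-s'}\|K_l(s')x\|^2.\tag{4.1}$$

Let $\mathcal H=X\oplus\bigoplus_lL^2(I_l;P_lX)$, with elements $u=(x,(\xi_l))$ and coordinates $x_l=\langle x,e_l\rangle$. Put $h_l=e^{-l^4/2}$. Define $B$ by $\langle Bu,u\rangle=\sum_lb_l(u)$, where
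$$b_l(u)=\|K_l(q_l)x\|^2+\int_{I_l}\big\|\sqrt{h_l}\,\xi_l(s)-K_l(s)x\big\|^2ds.$$
Let $D$ multiply $x_l$ by $e^{-(S+2)l^4}$ and $\xi_l(s)$ by $h_le^{-Ss}$.

The idea is that giving $D$ the weight $e^{Sp}$ holds $\xi_l(s)$ near zero for $s<p$, so that $x$ feels the penalty $\|K_l(s)x\|^2$. Varying $p$ then rotates the least penalized direction.

For real $p$, let $p[l]$ be the point of $I_l$ nearest to $p$, and set
$$\mathcal E_p(u)=\big\langle(B+\min\{e^{Sp}D,1\})u,u\big\rangle,\qquad\Phi_p(x)=\sum_l\|K_l(p[l])x\|^2.$$
We have
$$\Phi_p(x)\lesssim\mathcal E_p(u),\qquad\|\xi_l\|^2\le e^{(1/2+o(1))l^4}b_l(u).\tag{4.2}$$
Indeed, for $s\le p$ the multiplier of $\min\{e^{Sp}D,1\}$ on $\xi_l(s)$ is at least $h_l$. Thus
$$\mathcal E_p(u)\ge\sum_l\Big(\|K_l(q_l)x\|^2+\frac12\int_{q_l}^{p[l]}\|K_l(s)x\|^2ds\Big),$$
and (4.1) gives the first estimate. The second follows from $h_l\|\xi_l\|^2\le2b_l(u)+2\int_{I_l}\|K_l(s)x\|^2ds$, from (4.1) with $s'=q_l$, and from $|I_l|=o(l^4)$.

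**Step 2. The weights and (a).** Let $p_0=c_{k_0}$. The sequence $\{p_n\}$ runs through phases $k=k_0,k_0+1,\dots$, each with two parts.

- In the *rotation*, $p_n$ moves from $c_k$ to $c_k+k^2$ with increments $e^{p_n-2q_k}$.
- In the *transfer*, it moves from $c_k+k^2$ to $c_{k+1}$ with increments of absolute value $e^{-3k^4/4}$.

The last increment of each part is shortened if necessary. The rotation has $e^{(1+o(1))k^4}$ steps and the transfer has $e^{(3/4+o(1))k^4}$ steps.

Set $n_0=\lceil e^{k_0^4}\rceil$, $\bar\kappa_n=e^{Sp_n}$ and $u_0=(e_{k_0},0)$. From now on, $k$ is the phase containing the step from $n$ to $n+1$, and we write $t=t_n$, $p=p_n$. Then
$$t=e^{(1+o(1))k^4},\qquad\bar\kappa_n=t^{S+o(1)}.$$
Let $\varepsilon=1/(100S)$, and let $O_n$ project onto the variables $x_l,\xi_l$ with $l<(1-\varepsilon)k$. For $l\ge(1-\varepsilon)k$ we have $l^4\ge(1-4\varepsilon)k^4$, so
$$\text{the multiplier of }\kappa_nD\text{ is at most }t^{-0.45}\text{ on }\xi_l\text{ and at most }t^{-1.9}\text{ on }x_l.\tag{4.3}$$
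Also $\|B\|,\|D\|\le e^{-(1/2+o(1))k_0^4}$. This proves (a).

Since $\frac12\kappa_nD\le G_n\le2\kappa_nD$, we have
$$0\le M_n\le I,\qquad\mathcal E_{p}(u)\lesssim\langle M_nu,u\rangle\lesssim\mathcal E_{p}(u).\tag{4.4}$$
In particular, $\|u_n\|\le1$. Write $u_n=(x^n,(\xi_l^n))$.

**Step 3. Proof of (b).** Put
$$v^n=v_k(p),\quad\theta_n=k^{-4}e^{p-2q_k}\quad\text{in the rotation},$$
$$v^n=e_{k+1},\quad\theta_n=e^{-0.9k^4}\quad\text{in the transfer}.$$
The sum of $\theta_n$ over phase $k$ is at most $2k^{-2}$. With $\chi(s)=\min\{1,s_+\}$, define
$$\psi_n=(v^n,(\zeta_l^n)),\qquad\zeta_l^n(s)=\chi(s-p)h_l^{-1/2}K_l(s)v^n.$$
Only $l\in\{k-1,k,k+1\}$ can give $\zeta_l^n\ne0$. We claim that
$$\mathcal E_p(\psi_n)\lesssim\theta_n,\qquad\langle\psi_{n+1}-\psi_n,u\rangle^2\lesssim\theta_n\mathcal E_p(u)\quad(u\in\mathcal H).\tag{4.5}$$

In $\mathcal E_p(\psi_n)$, the quantity $\|K_l(s)v^n\|^2$ is integrated against a weight at most
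$$(1-\chi(s-p))^2+\chi(s-p)^2e^{-S(s-p)}\le\min\{1,e^{-2(s-p-1)}\}.$$
So (4.1) and (4.3) give $\mathcal E_p(\psi_n)\lesssim\Phi_p(v^n)+t^{-1.9}$. In the transfer, $\Phi_p(v^n)=t^{-1+o(1)}\le\theta_n$. In the rotation, the term $l=k$ of $\Phi_p(v^n)$ equals $\theta_n$. The terms $l=k\pm1$ are at most $e^{p[l]-2q_l}$, which is at most $\theta_n$:

- If $k$ is even, then $p<q_l$, so $e^{p[l]-2q_l}\le e^{-(k+1)^4}\le k^{-4}e^{-k^4}\le\theta_n$.
- If $k$ is odd, then $e^{p[l]-2q_l}\le e^{-(k-1)^4+(k-1)^2}\le k^{-4}e^{-(k+2)^4+20k^3}\le\theta_n$.

This proves the first estimate in (4.5).

For the second, let $\Delta=|p_{n+1}-p_n|\le t^{-3/4+o(1)}$. Then $\|\zeta_l^{n+1}-\zeta_l^n\|\le\Delta\, t^{-1/4+o(1)}$. By (4.2),
$$\langle\zeta_l^{n+1}-\zeta_l^n,\xi_l\rangle^2\le t^{-1.4}\mathcal E_p(u)\le\theta_n\mathcal E_p(u).$$
The vector $v^n$ moves only in the rotation. There $\Delta\le e^{p-2q_k}$, and (4.1) and (4.2) give
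$$\langle v^{n+1}-v^n,x\rangle^2\le\Big(2k^{-2}\int_p^{p+\Delta}|\langle v_k^\perp(s),x\rangle|\,ds\Big)^2\lesssim k^{-4}\Delta^2e^{2q_k-p}\|K_k(p)x\|^2\lesssim\theta_n\mathcal E_p(u).$$
Thus (4.5) holds.

Set $\psi_{-1}=\psi_0$ and $\theta_{-1}=0$. We have $u_{n+1}-\psi_{n+1}=(I-M_n)(\tilde u_n-\tilde\psi_n)+g$, where
$$g=-M_n\psi_n-(\psi_{n+1}-\psi_n)+\alpha_n(I-M_n)(\psi_n-\psi_{n-1}).$$
Now use (4.4), (4.5), $M_n(I-M_n)^2\le M_n$, and $\mathcal E_{p_{n-1}}\le2\mathcal E_{p_n}$ for $n\geq1$. They give $\langle g,u\rangle^2\lesssim(\theta_n+\theta_{n-1})\langle M_nu,u\rangle$. Lemma 2.3 and induction yield
$$\|u_n-\psi_n\|^2\lesssim\|u_0-\psi_0\|^2+\sum_{j\ge k_0}j^{-2}.$$
Since $\|u_0-\psi_0\|\le n_0^{-1/4+o(1)}$, we get $\|u_n-\psi_n\|\le\frac18$ for all $n$ when $k_0$ is large. Thus $x^n$ passes within $\frac18$ of every $e_k$, which proves (b). We also obtain
$$\|P_k\tilde x^n\|\ge\tfrac12.\tag{4.6}$$

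**Step 4. Proof of (c).** We may assume that $k_0<(1-\varepsilon)k$. For odd $l$, let $R_l$ project onto the variables $x_j,\xi_j$ with $j\le l+1$. Suppose that $l\le(1-\varepsilon/2)k$ and that step $m$ lies in phase $k-1$ or $k$. For odd $j\le l$ we have $p_m\ge(k-1)^4\ge\max I_j$, so
$$\|K_j(p_m[j])x\|^2\ge j^{-4}e^{j^{7/2}-(j+2)^4}\|P_jx\|^2.$$
These odd planes span $e_{k_0},\dots,e_{l+1}$. By (4.2) and (4.4),
$$R_lM_mR_l\ge\Gamma_lR_l,\qquad\Gamma_l=\exp(-l^4+l^{7/2}/2).$$

The only term coupling the range of $R_l$ to its complement is $b_{l+1}$, through the coordinate $x_{l+2}$. Moreover, $b_{l+1}((I-R_l)u)\le e^{-l^4}\|R_{l+2}u\|^2$. Apply Lemma 2.3 in the range of $R_l$ with $g=-R_lM_m(I-R_l)\tilde u_m$, using the Cauchy–Schwarz inequality for $b_{l+1}$. This gives
$$\|R_lu_{m+1}\|^2\le(1-\Gamma_l)\|R_l\tilde u_m\|^2+e^{-l^4}\|R_{l+2}\tilde u_m\|^2.$$

Let $N=\lceil3k^5\exp((1-\varepsilon/2)^4k^4)\rceil$. Then $kN$ is smaller than the length of phase $k-1$. Suppose that $m_1\geq n-kN$ and $\|R_{l+2}\tilde u_m\|^2\le\beta$ for $m_1\le m\le n$. Lemma 2.2 gives
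$$\|R_l\tilde u_m\|^2\le e^{-l^{7/2}/2}\beta+e^{-k^5}\qquad(m_1+N\le m\le n).$$
Start with $\beta=1$ and $m_1=n-kN$, and apply this to the odd $l\in[(1-\varepsilon)k,(1-\varepsilon/2)k]$ in decreasing order. There are at least $\varepsilon k/5$ of them, so
$$\|O_n\tilde u_n\|^2\le\exp(-\varepsilon k^{9/2}/20)+2e^{-k^5}\le t^{-8S}.$$

**Step 5. Proof of (d).** By (4.6),
$$\kappa_n\langle D\tilde u_n,\tilde u_n\rangle\ge t^{-2+o(1)},\qquad\langle B\tilde u_n,\tilde u_n\rangle\ge\|K_k(q_k)\tilde x^n\|^2\ge t^{-1+o(1)}.\tag{4.7}$$
This proves the lower bound in (d).

For the upper bound, fix $l$ and $s\in I_l$. Let $h_l\nu_m$ be the multiplier of $\min\{G_m,\frac12\}$ on $\xi_l(s)$. Put $a_m=\sqrt{h_l}\|\xi_l^m(s)\|$ and $\mu_m=(1-\delta)\omega_mh_l(1+\nu_m)\le1$. The recursion gives $a_{-1}=a_0=0$ and
$$a_{m+1}\le(1-\mu_m)\max\{a_m,a_{m-1}\}+\mu_m\frac{\|K_l(s)\tilde x^m\|}{1+\nu_m}.\tag{4.8}$$
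Hence $a_m\le\|K_l(s)\|$ for all $m$. It follows that the $x_j$-coordinate of $B\tilde u_m$ is at most $e^{-(1+o(1))j^4}$ in absolute value.

For $j\ge(1-\varepsilon)k$ and $m\le n$, the $x_j$-coordinate of $M_m\tilde u_m$ is therefore at most $t^{-0.95}$ in absolute value. Here the term involving $G_m$ is bounded as in (4.3), since $\kappa_m\le t^{S+o(1)}$. From
$$u_{m+1}-u_m=\alpha_m(u_m-u_{m-1})-M_m\tilde u_m$$
we obtain $|x_j^{m+1}-x_j^m|\le t^{-0.9}$. So, for $\max\{0,n-t^{5/8}\}\le m\le n$ and $l\ge(1-\varepsilon)k$,
$$\|P_l(\tilde x^m-\tilde x^n)\|\le t^{-1/4},\qquad|p_m-p|\le1/S.$$

Suppose that $|l-k|\le\varepsilon k$. In this window of times, $\nu_m\gtrsim e^{S(p-s)}$, because the cap $\frac12$ is inactive by (4.3). Also $h_lt^{5/8}\ge t^{1/10}$. Lemma 2.2, applied to (4.8), gives
$$\sqrt{h_l}\|\tilde\xi_l^n(s)\|\lesssim\min\{1,e^{S(s-p)}\}\big(\|K_l(s)\tilde x^n\|+t^{-0.7}\big)+\exp(-t^{1/11}).$$
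If the window starts at $0$, we use $a_{-1}=a_0=0$ here. By (4.1) and $|s-p|\ge|s-p[l]|$, the contribution of $\xi_l$ to $e^{Sp}\langle D\tilde u_n,\tilde u_n\rangle$ is
$$\lesssim\int_{I_l}e^{-S|s-p|}\|K_l(s)\tilde x^n\|^2ds+t^{-1.4}\lesssim\frac1S\|K_l(p[l])\tilde x^n\|^2+t^{-1.4}.$$

For $l>(1+\varepsilon)k$ we have $s\ge p$ on $I_l$. The bound $a_m\le\|K_l(s)\|$ then shows that these $\xi_l$ contribute at most $t^{-1-2\varepsilon}$ in total. All remaining variables are covered by (c) and (4.3). By (4.2) and (4.7),
$$e^{Sp}\langle D\tilde u_n,\tilde u_n\rangle\lesssim\frac1S\Phi_p(\tilde x^n)+t^{-1-\varepsilon}\lesssim\frac1S\big\langle(B+e^{Sp}D)\tilde u_n,\tilde u_n\big\rangle.$$
The implied constant does not depend on $S$. For large $S$, the left side is therefore at most $\langle B\tilde u_n,\tilde u_n\rangle/(8Z)$. This proves (d). □

**Theorem 4.2.** *Assume (II) and (III), and let $\rho_n\equiv1$ and $\Lambda=\infty$. There exist separable Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, a closed linear subspace $C\subset H_1$, and starting points in $C$ with the following property. For $Q=\{0\}$ we have $\Omega=\{0\}$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly but not strongly to $0$.*

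*Proof.* We attach to each $\tilde u_n$ a small vector in a new orthogonal direction. This gives enough freedom to impose the equations of the algorithm one time step at a time.

**Step 1. Parameters.** There is a matrix $(T_{nj})_{n\ge-1,j\ge0}$, decaying exponentially in $|n-j|$, with two properties:

- for every bounded $\{w_j\}$, the sequence $z_n=\sum_jT_{nj}w_j$ satisfies $\tilde z_n=w_n$;
- every bounded sequence with $z_{-1}=z_0$ is recovered in this way from $\{\tilde z_j\}$.

In the first case of (III), set $z_{-1}=z_0=w_0$ and iterate $z_n=(w_n+\alpha_nz_{n-1})/(1+\alpha_n)$. In the second case, take the unique bounded solution of $z_{n-1}=(w_n-(1+\alpha_n)z_n)/|\alpha_n|$. The decay holds because $\limsup|\alpha_n|/(1+\alpha_n)<1$ in the first case and $\sup(1+\alpha_n)/|\alpha_n|<1$ in the second.

Put $\Pi_{nj}=(\mathbf 1_{n=j}-T_{n+1,j})/(1-\delta)$. Choose $L_0$ with $|\Pi_{nj}|\le L_0(1+|n-j|)^{-10}$, and set $L=2(L_0+1)$. Apply Lemma 4.1 with $Z=e^{4L}$ and large $n_0$. In this proof, $o(1)$ tends to zero as $n_0\to\infty$, uniformly in $n$.

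Choose $\kappa_n\in[\bar\kappa_n,Z\bar\kappa_n]$ successively so that
$$|\log\kappa_n-\log\kappa_j|\ge L(n-j)^{-2}\qquad(j<n).\tag{4.9}$$
This is possible because the excluded values of $\log\kappa_n$ have measure at most $L\pi^2/3<4L$.

We choose $\omega_n$ along with the recursion for $u_n$. Put $\beta_n=\langle B\tilde u_n,\tilde u_n\rangle$ and $d_n=\langle D\tilde u_n,\tilde u_n\rangle$. Define $\tau_n$ and $\omega_n$ by
$$1+\kappa_n\tau_n=\frac{\langle(B+G_n)\tilde u_n,\tilde u_n\rangle}{\beta_n+d_n+(\frac12-\Pi_{nn})/\kappa_n},\qquad\omega_n=\frac1{(1-\tau_n)(1+\kappa_n\tau_n)}.\tag{4.10}$$
If this does not produce a number in $[\frac12,1]$, put $\omega_n=1$. Lemma 4.1 applies to the resulting sequence. Its parts (a) and (d) give
$$\tau_n=(1+o(1))\,d_n/\beta_n,\qquad0<\kappa_n\tau_n\le\tfrac14.\tag{4.11}$$
Hence (4.10) always gives $\omega_n\in[\frac12,1]$, and the fallback value is never used. The intended stepsizes are
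$$\gamma_n=\frac1{1-\tau_n},\qquad\lambda_n=\frac{\kappa_n}{1+\kappa_n\tau_n}.$$
They satisfy $\gamma_n+\lambda_n-\gamma_n\lambda_n=\omega_n$ and $\gamma_n\lambda_n=\omega_n\kappa_n$.

**Step 2. The trajectory.** Let $\{f_n\}_{n\geq0}$ be the standard basis of $\ell^2$. In $\mathcal H\oplus\ell^2$, define
$$w_n=(\tilde u_n,\kappa_n^{-1/2}f_n),\qquad z_n=\sum_jT_{nj}w_j,\qquad x_{n+1}=\frac{z_{n+1}-\delta w_n}{1-\delta},$$
and let $C$ be the closed span of $\{w_n\}_{n\geq0}$. Take $x_0=w_{-1}=z_0$ and $x_{-1}=w_{-2}=z_{-1}$. All these vectors lie in $C$, the relations (3.2) hold, and the $\mathcal H$-component of $z_n$ is $u_n$.

We have $w_n-x_{n+1}=\sum_j\Pi_{nj}w_j$. Its $\mathcal H$-component is $\omega_n(B+G_n)\tilde u_n+g_n$, where
$$g_n=\omega_n\big(\min\{G_n,\tfrac12\}-G_n\big)\tilde u_n.$$
With $\Theta_{nj}=(\Pi_{nj}+\kappa_j\langle g_n,\tilde u_j\rangle)/\omega_n$, it follows that
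$$\langle w_n-x_{n+1},w_j\rangle=\omega_n\big[\langle(B+G_n)\tilde u_n,\tilde u_j\rangle+\Theta_{nj}/\kappa_j\big].\tag{4.12}$$
By Lemma 4.1(a), the operator $\min\{G_n,\frac12\}-G_n$ vanishes on the range of $I-O_n$. Since the $O_n$ increase, Lemma 4.1(c) gives
$$\kappa_j|\langle g_n,\tilde u_j\rangle|\le\kappa_j\kappa_n\|O_n\tilde u_n\|\,\|O_n\tilde u_j\|\le t_{\max\{n,j\}}^{-10}.$$
Hence $|\Theta_{nj}|\le L(1+|n-j|)^{-10}$.

**Step 3. Interpolation.** We construct symmetric matrices $B',D'$ with
$$B'_{nj}+\kappa_nD'_{nj}=\sqrt{\kappa_n/\kappa_j}\;\Theta_{nj}\qquad(n,j\ge0).\tag{4.13}$$
For $n\ne j$, the equations for $(n,j)$ and $(j,n)$ determine both entries as divided differences, as in Loewner matrix interpolation [16]. In particular,
$$B'_{nj}=\frac{\sqrt{\kappa_n\kappa_j}}{\kappa_n-\kappa_j}(\Theta_{jn}-\Theta_{nj}).$$
The absolute value of the fraction is at most $1/|\log\kappa_n-\log\kappa_j|$. By (4.9),
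$$\sum_{j\ne n}|B'_{nj}|\le4\sum_{i\ge1}(1+i)^{-8}<\tfrac1{16}.$$
On the diagonal, set
$$B'_{nn}=\frac12-\Pi_{nn}+\frac{\Theta_{nn}}{1+\kappa_n\tau_n},\tag{4.14}$$
and let (4.13) define $D'_{nn}$. The last term in (4.14) equals $(1-\tau_n)(\Pi_{nn}+o(1))$, so $B'_{nn}=\frac12+o(1)$. By the Schur test, $\frac38I\le B'\le\frac58I$.

Since $\kappa_j^{-1/2}\le t_j^{-5}\le t_n^{-5}(1+|n-j|)^5$, equation (4.13) also gives
$$\|D'f_n\|=O(t_n^{-5}\kappa_n^{-1/2}).\tag{4.15}$$
Thus $D'$ is a Hilbert–Schmidt operator of norm $o(1)$.

**Step 4. The stepsize equations.** Let $\Sigma=\operatorname{diag}(\sigma_n)$ be a bounded diagonal operator, to be chosen. Put $H_2=\mathcal H\oplus\mathcal H\oplus\ell^2\oplus\ell^2$ and define
$$J(u,f)=(B^{1/2}u,\;D^{1/2}u,\;B'^{1/2}f,\;0),\qquad W=I\oplus2D\oplus(I-Y),$$
where
$$Y=\begin{pmatrix}B'^{-1/2}D'B'^{-1/2}&B'^{-1/2}\Sigma\\ \Sigma B'^{-1/2}&0\end{pmatrix}.$$
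For every $\Sigma$, we have $J^*J=(B+D)\oplus B'$ and
$$J^*J+\kappa_nJ^*(I-W)J=(B+G_n)\oplus(B'+\kappa_nD').\tag{4.16}$$
By (4.10), (4.13) and (4.14), the quadratic form of (4.16) at $w_n$ equals $(1+\kappa_n\tau_n)\|Jw_n\|^2$. Therefore
$$\gamma_n\langle WJw_n,Jw_n\rangle=\|Jw_n\|^2.\tag{4.17}$$

Let $\eta_n=((1-\tau_n)I-W)Jw_n$. Its first component is $-\tau_nB^{1/2}\tilde u_n\ne0$. We choose $\Sigma$ so that
$$\langle(\lambda_n^{-1}I-W)\eta_n,\eta_n\rangle=0.\tag{4.18}$$
The first two components of $\eta_n$ contribute
$$-(1-\lambda_n^{-1})\tau_n^2\beta_n+\big\langle(\lambda_n^{-1}-2D)(1-\tau_n-2D)^2D\tilde u_n,\tilde u_n\big\rangle.$$
By (4.11), the first term is $-(1+o(1))\tau_nd_n$. In the second, $\lambda_n^{-1}=\kappa_n^{-1}+\tau_n$ and $\|D(I-O_n)\|=o(\kappa_n^{-1})$. The range of $O_n$ contributes $O(t_n^{-8S})=o(d_n/\kappa_n)$. So the second term is $(1+o(1))(\kappa_n^{-1}+\tau_n)d_n$, and the total is $(1+o(1))d_n/\kappa_n$.

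The last two components of $\eta_n$ are $\kappa_n^{-1/2}(\phi_n,\sigma_nf_n)$, where
$$\phi_n=B'^{-1/2}D'f_n-\tau_nB'^{1/2}f_n.$$
By (4.11), (4.15) and Lemma 4.1(d), $\|\phi_n\|^2=O(t_n^{-10}/\kappa_n)=o(d_n)$. These components contribute
$$\kappa_n^{-1}\Big[O(\|\phi_n\|^2)-\big(1-\lambda_n^{-1}-2\langle B'^{-1/2}\phi_n,f_n\rangle\big)\sigma_n^2\Big],$$
and the $O$-term does not depend on $\Sigma$. Hence (4.18) has the form
$$(1+o(1))\sigma_n^2=(1+o(1))d_n,$$
with coefficients independent of $\Sigma$. We let this equation define $\sigma_n>0$. Then $\sigma_n^2\le2\|D\|$, so $\|Y\|=o(1)$ and
$$JJ^*\le2B\oplus2D\oplus B'\oplus0\le W.$$

**Step 5. Verification.** Let $H_1=(\mathcal H\oplus\ell^2)\oplus H_2$, regard $C$ as a subspace of the first summand, and define
$$A(w,\eta)=Jw+(W-JJ^*)^{1/2}\eta.$$
Then $AA^*=W$ and $A=J$ on $C$. Since $J$ is injective, $\Omega=\{0\}$.

By (4.17), the self-adaptive stepsize at $w_n$ is $\gamma_n$. Hence $Ay_n=(I-\gamma_nW)Jw_n=\gamma_n\eta_n\ne0$. By (4.18), the self-adaptive stepsize at $y_n$ is $\lambda_n$. Thus
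$$w_n-y_n'=A^*\big((\gamma_n+\lambda_n)I-\gamma_n\lambda_nW\big)Jw_n=\omega_nA^*\big(I+\kappa_n(I-W)\big)Jw_n.$$
By (4.16), (4.13) and (4.12), $\langle w_n-y_n',w_j\rangle=\langle w_n-x_{n+1},w_j\rangle$ for all $j\geq0$. Therefore $x_{n+1}=P_Cy_n'$, and our sequences are those of Algorithm 3.1.

Lemma 3.2 gives $x_n\rightharpoonup0$ and $x_n-z_n\to0$. By Lemma 4.1(b), $\{z_n\}$ does not converge in norm, so neither does $\{x_n\}$. □

## 5. APPLICATIONS

We now determine which constant relaxation parameters guarantee strong convergence for the original method of [12].

### 5.1. Linear inverse problems

The affine SFP includes every consistent equation $Ax=b$ posed on a closed affine subspace, however ill-posed it is.

**Theorem 5.1.** *Assume (II) and (III), and let $\Lambda=\infty$ and $\rho_n\equiv\rho\in(0,2)$. Algorithm 3.1 converges strongly for every consistent affine SFP and all starting points if and only if $\rho\ne1$. In that case, if all four starting points equal $x_0$, the limit is $P_\Omega x_0$.*

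*Proof.* The equivalence follows from Theorems 3.3(b) and 4.2. Let $v\in\Omega-\Omega$. All values of $F$ and of $I-P_C$ are orthogonal to $v$, so $\langle x_{n+1}-w_n,v\rangle=0$. If the starting points coincide, (3.2) gives $\langle z_n-x_0,v\rangle=0$ for all $n$. Passing to the limit yields $\bar x=P_\Omega x_0$. □

### 5.2. Symmetric constraints

When $Q$ is only symmetric, over-relaxation no longer guarantees strong convergence.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, Algorithm 3.1 converges strongly for every symmetric SFP and all starting points if and only if $\rho<1$. For $1<\rho<2$, it can fail with $C$ a closed subspace and $Q$ bounded.*

*Proof.* By Theorems 3.3(a) and 4.2, only the case $\rho>1$ remains. Take the example of Theorem 4.2, and choose $R$ larger than all $\|Aw_n\|$ and $\|Ay_n\|$. The measure $s^{2\rho-3}ds$ on $(0,R)$ is finite because $\rho>1$. Put
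$$\hat H_2=L^2\big((0,R),s^{2\rho-3}ds;H_2\big),\qquad\hat Q=\{U\in\hat H_2:\|U(s)\|\le s\text{ a.e.}\},$$
and let $\hat Ax$ be the constant function with value $Ax$. The operator $\hat A$ is bounded. The set $\hat Q$ is bounded, closed, convex and symmetric about $0$.

For $0<\|Ax\|<R$, the new residual satisfies
$$\hat r(x)^2=\int_0^{\|Ax\|}(\|Ax\|-s)^2s^{2\rho-3}ds=c\|Ax\|^{2\rho}$$
with a constant $c>0$. Since $\hat F=\frac12\nabla\hat r^2$, we have $\hat Fx=c\rho\|Ax\|^{2\rho-2}A^*Ax$. Therefore
$$\frac{\rho\,\hat r(x)^2}{\|\hat Fx\|^2}\hat Fx=\frac{\|Ax\|^2}{\|A^*Ax\|^2}A^*Ax.$$
So the algorithm for $(C,\hat Q,\hat A)$ with parameter $\rho$ produces exactly the sequence of Theorem 4.2. □

## 6. CONCLUSIONS

Repeating the self-adaptive step before projecting changes the mode of convergence. Under (I) and (II), the method with one step, or with a capped second step, converges strongly on every symmetric split feasibility problem. Under (II) and (III), the method with two uncapped steps and constant $\rho$ loses this guarantee exactly at $\rho=1$ for affine problems, and exactly for $\rho\ge1$ for symmetric problems.

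Condition (III) is used only to invert the inertial average in Step 1 of Theorem 4.2. We have not determined whether counterexamples exist when $\alpha_n\to-1/2$, nor have we classified the nonconstant sequences $\{\rho_n\}$ that accumulate at $1$.
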